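# A Separation Principle for Safe Feedback Motion Planning: Analytic Systems with Matched Uncertainty and Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to keep an uncertain robot safe is to plan one nominal trajectory and hold the robot in a tube around it. We ask how much this architecture gives up against arbitrary feedback. We consider real-analytic control-affine systems on a compact set, with a full-rank input matrix, bounded matched uncertainty and exact state measurements. No contraction metric, stabilizability or controllability is assumed. Suppose that some controller, with an input bound at least as large as the uncertainty bound, meets given state constraints under a known delay $\tau\le1$, starting with a fixed clearance. We prove that one plan from a fixed finite library of primitives, tracked by a contraction-based controller of $\mathcal L_1$ type, meets the same constraints under the same uncertainty for every unknown constant delay up to $c\tau$. The input bound increases by a prescribed, arbitrarily small amount, and $c$ is independent of $\tau$ and of the constraints. If the first controller withstands only slowly varying uncertainty, the guaranteed delay margin is a power of $\tau$, and an example shows that a power loss is unavoidable. We also characterize the trajectories that admit arbitrarily thin tubes with a positive delay margin.

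## 1 Introduction

Safe motion under uncertainty is a game between the controller and the environment, and delays force the controller to play with outdated information. This game is rarely solved directly. In practice a planner chooses one trajectory of the nominal model, and a tracking controller keeps the robot near it. Funnel libraries [1] and tubes based on control contraction metrics (CCMs) [2, 3] certify such designs.

Lakshmanan, Gahlawat and Hovakimyan [4] combined a CCM with $\mathcal L_1$-adaptive control [5]. For matched uncertainty, their tube shrinks as the filter bandwidth and the adaptation rate grow. They caution that a higher bandwidth costs robustness, but do not quantify the cost. Related work treats learned models [6], robust and Finsler metrics [7, 8], and stochastic uncertainty [9]. These results start from a stability certificate for the nominal model. Delay margins of particular $\mathcal L_1$ designs are studied in [10, 11], without a comparison to the best controller for a given safety task. Liu [12] proves a completeness theorem of a different kind, for finite abstractions of discrete-time systems. It requires robustness in every direction of the state space and produces a policy on a grid.

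Two questions about the architecture of [4] remain. Does the restriction to a single contracting tube exclude tasks that other controllers can perform? When both succeed, how much robustness does the tube sacrifice?

In this paper we answer both questions for real-analytic systems with matched uncertainty, exact state measurements and a compact operating region. Robustness is measured by the tolerated delay.

- Every bounded controller with a small latency $\tau>0$ that keeps the state in the region has a trajectory that can serve as a nominal plan. From time $\tau/2$ on, our tube around this plan lies *inside the reachable set of that controller* (Theorem 5.2). No constraint has to be tightened.
- If the uncertainty is limited only in magnitude and does not exceed the input bound, the delay margin is within a constant factor of the best possible one, capped at one time unit. This needs initial clearance and an arbitrarily small amount of extra input. The plan can be assembled from a fixed finite library (Theorem 5.3).
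- A curve admits arbitrarily thin tubes with positive delay margins exactly when it is a uniform limit of plans that pass a Gramian test (Corollary 5.1).
- The comparison fails for general smooth systems. For slowly varying uncertainty, the constant factor fails even for a polynomial system (Proposition 6.1).

The proof rests on two observations. First, a closed-loop trajectory under *matched* uncertainty is itself a nominal trajectory. A controller with latency cannot immediately cancel a dither injected by the uncertainty, so the uncertainty can force this trajectory to be persistently exciting. Second, the effect of matched errors obeys a linear system in a space indexed by Lie brackets. On the time scale of the latency, this system is close to one that does not involve the plant. This makes the constants uniform in $\tau$, even where the brackets lose rank.

Several ingredients are classical. Generic inputs make the linearization of a strongly accessible system controllable, by work of Sontag [13] and Coron [14]. Scaled brackets are due to Nagel, Stein and Wainger [15], and were treated without rank conditions by Street [16]. The transport of finitely many vector fields by a linear equation appears in [17], and the subtraction of uncertainty from input authority in [18]. Integrating a differential feedback along a path at sample times follows [2]. To our knowledge, the uniform dither estimate and the comparison theorems are new.

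Section 2 formulates the problem, and Section 3 constructs the metric. Section 4 describes the controller, Section 5 states the results, and Section 6 gives examples. The proofs are in the appendices.

### Notation

We write $\|\cdot\|$ for Euclidean and induced norms, $\mathbb I$ for the identity, and $B^\dagger$ for the Moore–Penrose inverse. The Lie bracket is $[a,b]=(Db)a-(Da)b$. For an input $w$ on $[0,S]$, set
$$\|w\|_*=\max_{0\le s\le S}\Big\|\int_0^s w\Big\|.$$
The filter with impulse response $\omega e^{-\omega t}$ and zero initial state is $F_\omega$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the system, the set $\mathcal X$, and the bounds $\Delta_u,\Delta_{u^\star},\Delta_h$ introduced below.

## 2 Problem Statement

The uncertain system is
$$\dot x(t)=f(x(t))+B(x(t))\big(u(t-\theta)+h(t)\big),\qquad x(0)=x_0, \tag{1}$$
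where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$ vanishes for $t<0$, and $\theta\ge0$ is an unknown constant delay. The nominal system is
$$\dot x=f(x)+B(x)v. \tag{2}$$

**Assumption 2.1.** The maps $f$ and $B=[b_1\ \cdots\ b_m]$ are real analytic on $\mathbb R^n$, and $B(x)$ has full column rank. The operating region $\mathcal X$ is compact and contains $x_0$.

For $\Delta>0$ and $0<L<\infty$, let $\mathcal H(\Delta,L)$ be the set of $L$-Lipschitz signals bounded by $\Delta$. Let $\mathcal H(\Delta,\infty)$ be the set of all measurable signals bounded by $\Delta$.

**Assumption 2.2.** The uncertainty in (1) belongs to $\mathcal H(\Delta_h,\infty)$, with $\Delta_h$ known.

Both assumptions are in force unless we say otherwise. A state-dependent uncertainty $h(t,x)$ bounded by $\Delta_h$ is covered, since it defines such a signal along each solution. A *plan* $(x^\star,u^\star)$ is a solution of (2) on $[0,\infty)$ with $x^\star(t)\in\mathcal X$ and $\|u^\star(t)\|\le\Delta_{u^\star}$.

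We compare against the following class of controllers.

**Definition 2.1.** A *controller with latency* $\tau>0$ on $\mathcal H(\Delta,L)$ assigns to each $h$ in that class a measurable input $K[h]$ bounded by $\Delta_u$, such that for every $t\ge0$,
$$h=h'\text{ a.e. on }[0,t]\quad\Longrightarrow\quad K[h]=K[h']\text{ a.e. on }[0,t+\tau].$$
Let $x^h$ solve (2) from $x_0$ with $v=K[h]+h$. The *reachable set* of $K$ is
$$\mathcal R_K(t)=\{x^h(t):h\in\mathcal H(\Delta,L)\}.$$

**Remark 2.1.** Here $K[h]$ is the input that reaches the plant. Every deterministic bounded feedback law with loop delay $\tau$ defines such a map. It may be discontinuous, adaptive or predictive, it may replan, and it may know $\tau$. A controller with latency $\tau$ also has every smaller latency.

**Definition 2.2.** A *task with clearance* $\rho_0>0$ is a family of sets $\mathcal S(t)\subset\mathcal X$ that contain the closed ball of radius $\rho_0$ about $x_0$ for $t\le\rho_0$. Its *critical latency* $\tau^\star(\mathcal S)$ is the supremum of those $\tau\in(0,1]$ for which some controller with latency $\tau$ on $\mathcal H(\Delta_h,\infty)$ satisfies $\mathcal R_K(t)\subset\mathcal S(t)$ for all $t$. It is zero if there is no such controller.

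The sets $\mathcal S(t)$ need no regularity, and can encode moving obstacles and timed goals. The problem is to perform the task by tracking one plan, for all unknown delays up to a fixed fraction of $\tau^\star(\mathcal S)$.

## 3 Preliminaries on the Bracket Metric

Put $b_0=f$. A *word* is a sequence $I=(i_1,\dots,i_l)$ in $\{0,\dots,m\}$ with $i_l\neq0$. We write $|I|=l$ and
$$b_I=[b_{i_1},[\dots,[b_{i_{l-1}},b_{i_l}]\dots]].$$
The word $jI$ is obtained by prefixing $j$ to $I$.

Fix a closed cube $Q$ containing the closed unit neighborhood of $\mathcal X$. By Frisch's theorem [19], the ring of germs of real-analytic functions along $Q$ is Noetherian. Hence the increasing chain of modules generated by $\{b_I:|I|\le l\}$ stabilizes. We can therefore fix $r\ge1$ and functions $c^J_{jI}$, analytic near $Q$, such that
$$b_{jI}=\sum_{|J|\le r}c^J_{jI}\,b_J\qquad(|I|=r,\ 0\le j\le m). \tag{3}$$

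Index the basis vectors $e_I$ of $\mathbb R^q$ by the words of length at most $r$. For a time scale $T\in(0,1]$, define $Y(x)\in\mathbb R^{n\times q}$ and $E\in\mathbb R^{q\times m}$ by
$$Y(x)e_I=T^{|I|}b_I(x),\qquad E=[e_{(1)}\ \cdots\ e_{(m)}].$$
For $|I|<r$, set $P_je_I=e_{jI}$ and $R_je_I=0$. For $|I|=r$, set $P_je_I=0$ and $R_je_I=\sum_JT^{r-|J|}c^J_{jI}e_J$. Then (3) gives, column by column on $Q$,
$$[Tb_j,Y]=Y(P_j+TR_j),\qquad YE=TB. \tag{4}$$
The matrices $P_j$ depend only on $m$ and $r$. The matrices $R_j$ and their $x$-derivatives are bounded on $Q$, uniformly in $T$.

**Definition 3.1.** A *path* is a solution of $\gamma'(\lambda)=Y(\gamma(\lambda))\xi(\lambda)$ on $[0,1]$, with $\xi$ bounded and measurable. Its length is $\int_0^1\|\xi\|$. The distance $d(p,p')\in[0,\infty]$ is the infimum of the lengths of paths from $p$ to $p'$. We put $\Omega(\rho,p)=\{p':d(p,p')<\rho\}$.

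This is the distance of the possibly degenerate dual metric
$$W(x)=Y(x)Y(x)^\top=\sum_{|I|\le r}T^{2|I|}b_I(x)b_I(x)^\top .$$
It is symmetric and satisfies the triangle inequality. Since $\|Y\|\le CT$ on $Q$,
$$\|p-p'\|\le CT\,d(p,p')\qquad\text{if }p\in\mathcal X,\ d(p,p')\le c. \tag{5}$$

In the scaled time $s=t/T$, and with $v_0=1$, the nominal system and its *lifted matrix* are
$$x'=T\sum_{j=0}^m v_jb_j(x),\qquad A(x,v)=-\sum_{j=0}^m v_j\big(P_j+TR_j(x)\big). \tag{6}$$
Let $\Phi(s,s')$ be the transition matrix of $A$ along a solution that stays in $Q$.

**Lemma 3.1.** *If the initial state is varied in the direction $Y(x(0))\xi$ and the input in the direction $w$, the first variation of $x(s)$ is*
$$Y(x(s))\Big(\Phi(s,0)\xi+\int_0^s\Phi(s,s')Ew(s')\,ds'\Big).$$

For the solution of (6) from $p$ with input $v$, define the *lifted Gramian*
$$G(p,v)=\int_0^1s(1-s)\,\Phi(0,s)EE^\top\Phi(0,s)^\top ds. \tag{7}$$

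**Definition 3.2.** Let $t_k=kT$ and $v_k(s)=u^\star(t_k+Ts)$. For $T,g\in(0,1]$, a plan is *$(T,g)$-exciting* if
$$G_k:=G(x^\star(t_k),v_k)\succeq g\,\mathbb I\qquad\text{for all }k\ge0.$$

This condition concerns the lifted system. It can hold when the plant is not controllable.

## 4 Contraction-Based $\mathcal L_1$ Control Along Exciting Plans

Fix a $(T,g)$-exciting plan. As in [4], the input has two parts, $u=u_c+u_a$.

### 4.1 Contraction-based control: $u_c(t)$

Let $\Phi_k$ be the lifted transition matrix along the plan, with $s=0$ corresponding to $t_k$. Define
$$\kappa_k(s)=-s(1-s)E^\top\Phi_k(0,s)^\top G_k^{-1}\qquad(0\le s\le1),$$
and extend $\kappa_k$ by zero. Its norm and its Lipschitz constant are at most $C/g$, and
$$\int_0^1\Phi_k(0,s)E\kappa_k(s)\,ds=-\mathbb I. \tag{8}$$

At time $t_k$, put $d_k=d(x^\star(t_k),x(t_k))$. Choose a path from $x^\star(t_k)$ to $x(t_k)$ of length at most $2d_k$, and set
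$$z_k=\int_0^1\xi(\lambda)\,d\lambda,\qquad u_c(t_k+Ts)=v_k(s)+\kappa_k(s)z_k\quad(0\le s<1). \tag{9}$$
If $d_k=\infty$ or $\max_s\|\kappa_k(s)z_k\|>1$, use $z_k=0$ instead. The analysis shows that this fallback is never triggered.

### 4.2 $\mathcal L_1$ control: $u_a(t)$

The state predictor, the adaptation law and the filtered input are
$$\begin{aligned}
\dot{\hat x}&=f(x)+B(x)u-\Gamma(\hat x-x),\qquad \hat x(0)=x(0),\\
\hat\sigma&=-\Gamma B^\dagger(x)(\hat x-x),\\
u_a&=-\operatorname{Proj}(F_\omega\hat\sigma).
\end{aligned} \tag{10}$$
Here $\operatorname{Proj}$ is the nearest-point projection onto the closed ball of radius $\Delta_h$. The controller does not use $\theta$.

**Remark 4.1.** The adaptation law in (10) is proportional, whereas [4] uses a gradient law. It can equally be read as a disturbance observer; compare [20]. Projecting after the filter makes our delay estimate independent of $\Gamma$.

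### 4.3 Filter bandwidth and adaptation rate

We require
$$\Gamma\ge\omega,\qquad d_0+\eta\le c_0g^2,\qquad\text{where}\quad \eta:=\frac1{\omega T}+\omega\theta. \tag{11}$$
The constant $c_0\le1$ is provided by Theorem 5.1. In particular, $\omega T\ge1$.

## 5 Performance Analysis

We first show that exciting plans have thin tubes. We then extract an exciting plan from an arbitrary controller.

**Lemma 5.1.** *Let $x$ solve (2) with $v=u_c+e$. Suppose that $\|e(t)\|\le2(\Delta_{u^\star}+\Delta_h+1)$ and that $\|e(t_k+T\,\cdot)\|_*\le\eta'$ on $[0,1]$ for every $k$. If $d_0+\eta'\le cg^2$, then*
$$d(x^\star(t),x(t))+\|u_c(t)-u^\star(t)\|\le\frac Cg\big(2^{-k}d_0+\eta'\big),\qquad t\in[t_k,t_{k+1}).$$

**Lemma 5.2.** *Consider the closed loop (1), (9), (10) with $\Gamma\ge\omega\ge1/T$, and put $e=u(\cdot-\theta)+h-u_c$. Until $x$ first leaves $Q$, the integral of $e$ over any interval of length at most $T$ has norm at most $CT\eta$.*

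**Theorem 5.1 (Tubes).** *There are $c_0,C>0$ such that, for every $(T,g)$-exciting plan and all parameters satisfying (11), the closed-loop solution exists for all time and*
$$d(x^\star(t),x(t))+\|u_c(t)-u^\star(t)\|\le\frac Cg\big(2^{-k}d_0+\eta\big),\qquad t\in[t_k,t_{k+1}). \tag{12}$$

The next lemma supplies excitation, with constants that do not deteriorate as $T\to0$.

**Lemma 5.3.** *There are $T_0\in(0,1]$, $c>0$ and an integer $N\ge1$ with the following property. Let $T\le T_0$, $p\in\mathcal X$ and $\delta\in(0,1]$, and let $v$ be a measurable input bounded by $\Delta_u$. Then some $w\in C_c^\infty((0,1);\mathbb R^m)$ with $\|w(s)\|,\|w'(s)\|\le\delta$ satisfies*
$$G(p,v+w)\succeq c\,\delta^N\,\mathbb I.$$

**Lemma 5.4.** *Let $K$ have latency $\tau=2T\le2T_0$ on $\mathcal H(\Delta,L)$ and keep the state in $\mathcal X$. Let $0<\delta\le\min\{1,\Delta,L\tau\}$. There is $h^\star\in\mathcal H(\Delta,L)$ such that $(x^\star,u^\star)=(x^{h^\star},K[h^\star]+h^\star)$ is $(T,g)$-exciting with $g=c\delta^N\le\delta$, and*
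$$\Omega(cg^2,x^\star(t))\subset\mathcal R_K(t)\qquad\text{for all }t\ge T. \tag{13}$$
*Moreover, $\|u^\star\|\le\Delta_u+\delta/4$. If $L=\infty$ and $\Delta\le\Delta_u$, one can arrange $\|u^\star\|\le\Delta_u-\Delta+3\delta/4$.*

We can now state the two main results.

**Theorem 5.2 (Comparison with any controller).** *Let $K$, $\tau$ and $\delta$ be as in Lemma 5.4, and put $\beta=c\delta^{3N}$ with $c$ sufficiently small. Track the plan of that lemma with $\omega=1/(\beta\tau)$ and any $\Gamma\ge\omega$. Then, for every $h\in\mathcal H(\Delta_h,\infty)$ and every delay $\theta\in[0,\beta^2\tau]$:*

1. *$x(t)\in\mathcal R_K(t)$ for all $t\ge\tau/2$;*
2. *$\|x(t)-x^\star(t)\|\le\delta\tau$ for all $t\ge0$;*
3. *$\|u(t)\|\le\Delta_u+\Delta_h+\delta$. If $L=\infty$ and $\Delta=\Delta_h\le\Delta_u$, the plan can be chosen so that $\|u(t)\|\le\Delta_u+\delta$.*

**Theorem 5.3 (Separation principle).** *Let $0<\Delta_h\le\Delta_u$ and $\varepsilon,\rho_0>0$. There are constants $c_\star,g,\rho,\beta>0$ and a finite set $\mathcal A$ of inputs on $[0,1]$, depending only on the system, $\mathcal X$, $\Delta_u$, $\Delta_h$, $\varepsilon$ and $\rho_0$, with the following properties. Let $\mathcal S$ be any task with clearance $\rho_0$, and let $0<T\le c_\star\tau^\star(\mathcal S)$.*

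1. *There is a $(T,g)$-exciting plan from $x_0$, with every $v_k\in\mathcal A$, such that $\Omega(\rho,x^\star(t))\subset\mathcal S(t)$ for all $t\ge0$.*
2. *For every such plan, the controller with $\omega=1/(\beta T)$ and any $\Gamma\ge\omega$ achieves*
$$x(t)\in\mathcal S(t),\qquad\|u(t)\|\le\Delta_u+\varepsilon\qquad(t\ge0)$$
*for all $h\in\mathcal H(\Delta_h,\infty)$ and all $\theta\in[0,\beta^2T]$.*

*In particular, if $\tau^\star(\mathcal S)>0$, the delay margin $c_\star\beta^2\,\tau^\star(\mathcal S)$ is attained.*

For curves that start at the initial state, we obtain a necessary and sufficient condition in place of the CCM hypothesis.

**Corollary 5.1.** *Let $x_d$ be a curve on $[0,\infty)$ with $x_d(0)=x_0$, and let $\mathcal X$ contain a neighborhood of it of fixed radius. The following are equivalent.*

1. *For every $\rho>0$, some controller with positive latency on some class $\mathcal H(\Delta,L)$ keeps $\|x-x_d\|\le\rho$.*
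2. *The curve $x_d$ is a uniform limit of exciting plans from $x_0$.*
3. *For every $\rho,\Delta_h>0$, the controller (9)–(10), with a suitable plan and tuning, keeps $\|x-x_d\|\le\rho$ for all $h\in\mathcal H(\Delta_h,\infty)$ and all sufficiently small delays.*

*The input bounds and the parameters $T,g$ may vary with $\rho$ and along the sequence of plans.*

Under a rank condition, the tubes also tolerate small unmatched errors.

**Proposition 5.1.** *Suppose that $Y$ has rank $n$ on $\mathcal X$. Then $d(p,p')\le CT^{-r}\|p-p'\|$ for $p,p'$ within distance $c$ of a common point of $\mathcal X$. Let $\Gamma=\omega$, and allow both a measurement error and an arbitrary additive disturbance in (1), each bounded by $\nu$. Theorem 5.1 remains true with $\eta$ replaced by $\eta+(\omega+T^{-r})\nu$.*

### Discussion

Theorem 5.3 reduces a game with delayed information to a search in a finitely branching tree of nominal motions. Each edge needs a collision test and a Gramian test. The planner need not know $\tau^\star$, since a plan exists for every sufficiently small $T$.

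For $d_0=0$, the bounds (5) and (12) give
$$\|x(t)-x^\star(t)\|\le\frac Cg\Big(\frac1\omega+\omega\theta T\Big).$$
This quantifies, for our controller, the trade-off described in [4]. The adaptation rate does not appear. Theorem 5.3 says that no controller bounded by $\Delta_u$ improves on the resulting delay margin (capped at one) by more than a constant factor, even if it is told the delay.

In Theorem 5.2, the class faced by $K$ may be much smaller than the class faced by the tube controller. Thus safety against arbitrarily small and slow matched uncertainty implies, from time $\tau/2$ on, safety against large and fast matched uncertainty, given enough input authority and bandwidth.

There are costs. Unlike [4], we restrict the plans and allow only small initial errors. Where $Y$ loses rank, we rely on the model being exact in the remaining directions. The lifted dimension is $q=(m+1)^r-1$, and we do not estimate the constants or the size of $\mathcal A$.

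## 6 Illustrative Examples

### 6.1 Systems without a control contraction metric

Let $f=0$ and $m<n$, as for a unicycle. The CCM inequality of [2] fails at zero input, because the linearization has uncontrollable modes that do not decay.

Let $(x_d,u_d)$ be any plan from $x_0$ such that $\mathcal X$ contains a neighborhood of it of fixed radius. Let $v^\circ$ be the input on $[0,1/3]$ constructed in Step 1 of the proof of Lemma 5.3. On the three thirds of each window, apply
$$v^\circ(s),\qquad -v^\circ(2/3-s),\qquad 3u_d\big(t_k+T(3s-2)\big).$$
The first two pieces form a loop, and the third replays $x_d$. The new plan therefore meets $x_d$ at every $t_k$ and stays within $CT$ of it. For small $T$, the first third alone gives $G_k\succeq g\,\mathbb I$ with $g$ independent of $T$.

Theorem 5.1 now yields a tube of any small radius $\rho$ around $x_d$, with bandwidth $C/\rho$ and delay margin $c\rho$. This order is optimal for bounded inputs. Indeed, under latency $\theta$, the constant uncertainties $\pm(\Delta_h,0,\dots,0)$ produce states that differ at time $\theta$ by $2\Delta_h\theta\,b_1(x_0)+O(\theta^2)$. For controllable driftless systems on Lie groups, practical tracking without delay is due to Morin and Samson [21].

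### 6.2 Limits of the separation principle

Consider the system on $\mathbb R^3\times\mathbb C$ given by
$$\dot y=u+h,\qquad\dot a=-a,\qquad\dot z=\psi(a,y),\qquad\dot\zeta=iz\zeta,\qquad x_0=(1,1,0,1). \tag{14}$$
For $h\in\mathcal H(1,1)$ and $\tau\le1/4$, put $H(t)=\int_0^th$. Let $\hat H=0$ on $[0,\tau]$, and let
$$\hat H(t)=H(t-\tau)+\min\{\tau,t-\tau\}\,h(t-\tau)\qquad(t\ge\tau).$$
The controller $K_\tau[h]=-\mathbf 1_{[0,1)}-\hat H'$ has latency $\tau$ and is bounded by $4$. It gives $y=(1-t)_++H-\hat H$. Hence $|y|\le2$, and
$$|y(t)-(1-t)_+|\le\tau^2/2\qquad(t\ge2\tau). \tag{15}$$
For both choices of $\psi$ below, $K_\tau$ keeps the state in a compact set independent of $\tau$. Say that a controller on $\mathcal H(1,1)$ *holds a tube* if all its trajectories stay within $1/2$ of one curve.

**Proposition 6.1.**

1. *Let $\psi=\chi(a)y$, where $\chi$ is smooth, positive for $a>e^{-1}$ and zero otherwise. No controller with positive latency holds a tube.*
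2. *Let $\psi=ay^3$. If a controller with latency $\theta\le1/2$ holds a tube and keeps $x(t)\in\mathcal R_{K_\tau}(t)$ for $t\ge1/2$, then $\theta\le C\tau^{6/5}$.*

Thus smoothness cannot replace analyticity in Theorem 5.2. For fixed $L<\infty$ and small $\tau$, that theorem gives a margin of order $\tau^{6N+1}$. The second statement shows that a power loss is unavoidable for every method based on a single tube.

## 7 Conclusion and Future Work

For analytic systems with magnitude-bounded matched uncertainty, and under the hypotheses of Theorem 5.3, planning once and tracking the plan loses only a constant factor in delay margin and an arbitrarily small amount of input authority. The metric that certifies the tube is given by a formula, and excitation of the plan takes the place of a stabilizability assumption. The best exponent for slow uncertainty remains open. So do useful numerical constants and the corresponding delay bound for the gradient adaptation law of [4].

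# Appendix

## A Technical Results

**Proof of Lemma 3.1.** Let $V=T\sum_jv_jb_j$. By (4), $[V,Y]=-YA$. Hence, along the solution,
$$\frac{d}{ds}Y(x(s))=(DV)Y-YA.$$
If $\xi'=A\xi+Ew$, it follows that $(Y\xi)'=(DV)Y\xi+TBw$. This is the variational equation of (6). ∎

**Lemma A.1.** *Let $T\in[0,1]$, and let $v,\bar v$ be inputs on $[0,S]$, $S\le2$, bounded by $M$. Suppose that the solution $x$ of (6) with input $v$ stays in $\mathcal X$. There are $c,C>0$, depending also on $M$, such that if*
$$\epsilon:=\|\bar x(0)-x(0)\|+\|\bar v-v\|_*\le c,$$
*then the solution $\bar x$ with input $\bar v$ stays in $Q$, and*
$$\|\bar x(s)-x(s)\|+\|\bar\Phi(s,s')-\Phi(s,s')\|\le C\epsilon.$$
*Both transition matrices are bounded by $C$ and are $C$-Lipschitz in each argument.*

**Proof.** Work up to the first exit of $\bar x$ from $Q$. There $\|A\|\le C$, which gives the last assertion. The pair $Z=(x,\Phi(\cdot,0))$ solves an equation $Z'=\sum_jv_jV_j(Z)$, whose fields are bounded and Lipschitz on the relevant set, uniformly in $T$. We have
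$$\bar Z(s)-Z(s)=\bar Z(0)-Z(0)+\int_0^s\sum_j\bar v_j\big(V_j(\bar Z)-V_j(Z)\big)+\int_0^s\sum_j(\bar v_j-v_j)V_j(Z).$$
Since $s\mapsto V_j(Z(s))$ is $C$-Lipschitz, integration by parts bounds the last integral by $C\|\bar v-v\|_*$. Gronwall's inequality gives $\|\bar Z-Z\|\le C\epsilon$, which excludes an exit when $c$ is small. Finally, use $\Phi(s,s')=\Phi(s,0)\Phi(s',0)^{-1}$. ∎

We also use that the inputs on $[0,1]$ with values in a closed ball form a compact set for $\|\cdot\|_*$. This is the Arzelà–Ascoli theorem applied to their primitives.

**Proof of Lemma 5.3.** Write $\Phi^\circ$ and $G^\circ(v)$ for the transition matrix and the Gramian at $T=0$, where $A=-\sum_jv_jP_j$. They do not depend on $p$. For small $T$ and bounded inputs, solutions from $\mathcal X$ stay in $Q$, and Gronwall's inequality gives $\|\Phi-\Phi^\circ\|\le CT$.

*Step 1: one input with a positive Gramian.* Consider piecewise constant inputs on intervals $[0,S]$, $0<S<1/3$, whose values are zero or standard basis vectors of $\mathbb R^m$. Choose one for which the span $\mathcal V$ of the columns of $\Phi^\circ(0,s)E$, $0\le s\le S$, has maximal dimension.

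Put $P_0'=P_0$ and $P_j'=P_0+P_j$ for $j\ge1$. Appending short pieces to the input cannot enlarge $\mathcal V$. Thus $\mathcal V$ contains the columns of
$$\Phi^\circ(0,S)\,e^{s_1P'_{j_1}}\cdots e^{s_lP'_{j_l}}E$$
for all small $s_1,\dots,s_l\ge0$. Differentiate once in each $s_i$ at zero and take linear combinations. Then $\mathcal V$ contains the columns of $\Phi^\circ(0,S)P_{j_1}\cdots P_{j_l}E$. Every $e_I$ is a column of some $P_{j_1}\cdots P_{j_l}E$ with $l\ge0$, so $\mathcal V=\mathbb R^q$.

Extend the input by zero and call it $v^\circ$. The part of the integral $G^\circ(v^\circ)$ over $[0,1/3]$ is positive definite.

*Step 2: a dither of unit size.* Fix $v$. Approximate $v^\circ-v$ in $L^1$ by uniformly bounded functions in $C_c^\infty((0,1);\mathbb R^m)$. By Lemma A.1 with $T=0$, one of them, $w$, satisfies $\det G^\circ(v+w)>0$.

The matrices $P_j$ increase word length, so the Peano–Baker series of $\Phi^\circ$ is finite. Hence $\zeta\mapsto\det G^\circ(v+\zeta w)$ is a nonzero polynomial, and it is nonnegative for real $\zeta$. Multiplying $w$ by a suitable small number, we may assume $\|w\|,\|w'\|\le1$ and still $\det G^\circ(v+w)>0$.

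The same $w$ works on a $\|\cdot\|_*$-neighborhood of $v$. By compactness, there is $c_1>0$ such that every $v$ has such a $w$ with $\det G^\circ(v+w)\ge2c_1$. For $T_0$ small, it follows that
$$\det G(p,v+w)\ge c_1\qquad(p\in\mathcal X,\ T\le T_0).$$

*Step 3: a dither of size $\delta$.* The fields $b_j$ and the coefficients in (3) have bounded holomorphic extensions to a complex neighborhood of $Q$. Decrease $T_0$ so that solutions from $\mathcal X$ with inputs $v+\zeta w$, for complex $|\zeta|<4$, stay in that neighborhood. Then
$$\varphi(\zeta)=\det G(p,v+\zeta w),$$
with transposes taken without conjugation, is holomorphic. It is bounded by a constant $C_1$ independent of $p$, $v$ and $T$.

Choose $N\ge1$ with $C_12^{-N}\le c_1/2$. Let $\Pi$ be the polynomial of degree at most $N$ that interpolates $\varphi$ at $\zeta_j=j\delta/N$, $0\le j\le N$. Hermite's formula gives
$$|\varphi(1)-\Pi(1)|=\bigg|\frac1{2\pi i}\oint_{|\zeta|=3}\frac{\varphi(\zeta)}{\zeta-1}\prod_{j=0}^N\frac{1-\zeta_j}{\zeta-\zeta_j}\,d\zeta\bigg|\le C_12^{-N}.$$
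Together with Lagrange's formula, this yields
$$c_1/2\le|\Pi(1)|\le(N+1)(N/\delta)^N\max_j\varphi(\zeta_j).$$
So $\det G(p,v+\zeta_jw)\ge c\delta^N$ for some $j$. This Gramian is positive semidefinite with norm at most $C$, so its least eigenvalue is at least $c\delta^N$. The required dither is $\zeta_jw$. ∎

## B Main Results

**Proof of Lemma 5.1.** Consider one window in scaled time. Let $(\gamma,\xi)$ be the chosen path, and suppose that its length $\ell$ satisfies $\ell+\eta'\le c_2g^2$, with $c_2$ small.

Put $z(\lambda)=\int_0^\lambda\xi$. Then $\|\kappa_kz(\lambda)\|\le C\ell/g\le1$, so the fallback is not used. Let $x^\lambda$ start at $\gamma(\lambda)$ with input
$$v^\lambda=v_k+\kappa_kz(\lambda)+\lambda e.$$
Thus $x^0$ is the plan and $x^1$ is the actual trajectory. By (5) and Lemma A.1, all $x^\lambda$ stay in $Q$, and their lifted transition matrices satisfy
$$\|\Phi^\lambda-\Phi_k\|\le C(\ell/g+\eta'). \tag{B.1}$$

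For fixed $s$, the curve $\lambda\mapsto x^\lambda(s)$ is Lipschitz. By Lemma 3.1 it is a path, with
$$\partial_\lambda x^\lambda(s)=Y(x^\lambda(s))\Big(\Lambda^\lambda(s)\xi(\lambda)+\int_0^s\Phi^\lambda(s,s')Ee(s')\,ds'\Big),$$
where
$$\Lambda^\lambda(s)=\Phi^\lambda(s,0)+\int_0^s\Phi^\lambda(s,s')E\kappa_k(s')\,ds'.$$
Integration by parts bounds the term containing $e$ by $C\eta'$. Also, $\|\Lambda^\lambda(s)\|\le C/g$. By (8) we have $\Lambda^0(1)=0$, so (B.1) gives
$$\|\Lambda^\lambda(1)\|\le C(\ell/g+\eta')/g\le1/4.$$
Integrating over $\lambda$, we obtain
$$d(x^0(s),x^1(s))\le C(\ell/g+\eta'),\qquad d(x^0(1),x^1(1))\le\ell/4+C\eta'. \tag{B.2}$$

Since $\ell\le2d_k$, this gives $d_{k+1}\le d_k/2+C\eta'$. By induction, $d_k\le2^{-k}d_0+2C\eta'$. The condition $\ell+\eta'\le c_2g^2$ persists throughout the induction if the constant in the hypothesis is small enough. The first inequality in (B.2) and the bound $\|\kappa_kz_k\|\le C\ell/g$ finish the proof. ∎

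**Proof of Lemma 5.2.** By construction, $\|u\|\le\Delta_{u^\star}+1+\Delta_h$. Put $\mu=u(\cdot-\theta)-u$. Its primitive is $U(t)=-\int_{t-\theta}^tu$, so $\|U\|\le C\theta$. Since $F_\omega\mu=\omega(U-F_\omega U)$, we get $\|F_\omega\mu\|\le C\omega\theta$.

The prediction error $\tilde x=\hat x-x$ satisfies $\dot{\tilde x}=-\Gamma\tilde x-B(x)(h+\mu)$. Therefore
$$\hat\sigma(t)=\Gamma\int_0^te^{-\Gamma(t-t')}B^\dagger(x(t))B(x(t'))\,(h+\mu)(t')\,dt'.$$
The velocity is bounded in $Q$, so $\|B^\dagger(x(t))B(x(t'))-\mathbb I\|\le C|t-t'|$. It follows that $\hat\sigma=F_\Gamma(h+\mu)+O(1/\Gamma)$.

The two filters commute and do not increase the supremum norm. Hence
$$F_\omega\hat\sigma=F_\omega F_\Gamma h+O(\omega\theta+1/\Gamma).$$
The projection is nonexpansive and fixes $F_\omega F_\Gamma h$. Consequently,
$$e=\mu+h+u_a=\mu+(h-F_\omega F_\Gamma h)+O(\omega\theta+1/\Gamma).$$
The middle term is the derivative of $\Gamma^{-1}F_\Gamma h+\omega^{-1}F_\omega F_\Gamma h$. The integral of $e$ over an interval of length at most $T$ is therefore bounded by
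$$C\big(\theta+1/\omega+T\omega\theta+T/\Gamma\big).$$
This is at most $CT\eta$, because $\Gamma\ge\omega\ge1/T\ge1$. ∎

**Proof of Theorem 5.1.** On each window, the closed loop is a locally Lipschitz equation with a constant delay and bounded measurable forcing. Its solution continues as long as $x$ stays in $Q$.

Suppose that the distance from $x$ to $\mathcal X$ first reaches $1$ at time $\bar t$. Up to that time, $e$ has the pointwise bound required in Lemma 5.1, and Lemma 5.2 applies. Replace $e$ by zero after $\bar t$, and apply Lemma 5.1 with $\eta'=C\eta$. The resulting trajectory agrees with $x$ on $[0,\bar t]$. By (5), $\|x(\bar t)-x^\star(\bar t)\|\le Cc_0g<1$ for small $c_0$, a contradiction. Both lemmas therefore apply for all time, and they give (12). ∎

**Proof of Lemma 5.4.** Take $\Delta_{u^\star}=\Delta_u+1$. Put $\alpha=0$ in general. For the last assertion, where $L=\infty$ and $\Delta\le\Delta_u$, put $\alpha=(\Delta-\delta/2)/\Delta_u\in(0,1)$.

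*Step 1: the plan.* Suppose that $h^\star$ has been defined on $[0,t_k)$, and that its extension by zero, $h^k$, lies in $\mathcal H(\Delta,L)$. By latency, every admissible continuation produces the input $K[h^k]$ on $[0,t_{k+2}]$. Apply Lemma 5.3, with $\delta/4$ in place of $\delta$, to
$$p=x^{h^k}(t_k)\in\mathcal X,\qquad v(s)=(1-\alpha)K[h^k](t_k+Ts).$$
With the resulting dither $w_k$, define
$$h^\star(t_k+Ts)=-\alpha K[h^k](t_k+Ts)+w_k(s)\qquad(0\le s<1).$$
In both cases $\|h^\star\|\le\Delta-\delta/4$. If $\alpha=0$, then $h^\star$ vanishes near every $t_k$, and its Lipschitz constant is at most $\delta/(4T)\le L/2$. Hence the induction continues, and $h^\star\in\mathcal H(\Delta,L)$.

On window $k$, the total input $u^\star=K[h^\star]+h^\star$ equals $v+w_k$. The plan is therefore $(T,g)$-exciting with $g=c\delta^N$, and we may take $c\le1$. The inequality $\|u^\star\|\le(1-\alpha)\Delta_u+\delta/4$ gives both input bounds.

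*Step 2: perturbations that $K$ cannot answer.* Fix $t\ge T$ and write $t=t_k+T\bar s$ with $\bar s\in[1,2]$. For $z\in\mathbb R^q$, set
$$h_z=h^\star+\kappa_k\big((\cdot-t_k)/T\big)z.$$
Let $\|z\|\le c_3g^2$ with $c_3$ small. Since $g\le\delta$, the added term is bounded by $\delta/4$ and has Lipschitz constant at most $\delta/(4T)\le L/2$. Thus $h_z\in\mathcal H(\Delta,L)$.

By latency, $K[h_z]=K[h^\star]$ on $[0,t]$. The point $\mathcal E(z):=x^{h_z}(t)\in\mathcal R_K(t)$ is therefore the value at time $\bar s$ of the solution of (6) from $x^\star(t_k)$ with input $u^\star(t_k+T\,\cdot)+\kappa_kz$. By Lemma 3.1,
$$D\mathcal E(z)=Y(\mathcal E(z))J(z),\qquad J(z)=\int_0^1\Phi^z(\bar s,s)E\kappa_k(s)\,ds,$$
where $\Phi^z$ is the lifted transition matrix of that solution. The matrix $J$ is smooth in $z$. By (8), $J(0)=-\Phi_k(\bar s,0)$, and Lemma A.1 gives $\|J(z)-J(0)\|\le C\|z\|/g^2$. After decreasing $c_3$, we have $\|J(z)^{-1}\|\le C_3$ whenever $\|z\|\le c_3g^2$.

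*Step 3: these perturbations fill a ball.* Let $(\gamma,\xi)$ be a path from $x^\star(t)$ of length less than $c_3g^2/C_3$. The solution of
$$z'(\lambda)=J(z(\lambda))^{-1}\xi(\lambda),\qquad z(0)=0,$$
exists on $[0,1]$ and stays in $\{\|z\|<c_3g^2\}$. Both $\mathcal E(z(\lambda))$ and $\gamma(\lambda)$ solve $y'=Y(y)\xi$ from $x^\star(t)$. By uniqueness, $\gamma(1)=\mathcal E(z(1))\in\mathcal R_K(t)$. This proves (13). ∎

**Proof of Theorem 5.2.** The plan starts at $x_0$, so $d_0=0$. Since $T=\tau/2$, the tuning gives $\eta\le3\beta$. Write $\beta=c_4g^3$. For small $c_4$, condition (11) holds, and Theorem 5.1 gives
$$d(x^\star(t),x(t))+\|u_c(t)-u^\star(t)\|\le Cc_4g^2.$$
Decrease $c_4$ so that the right side is smaller than both $\delta/4$ and the radius in (13). The first statement follows from (13). The second follows from (5), after a further decrease of $c_4$. The third follows from $\|u\|\le\|u^\star\|+\delta/4+\Delta_h$ and the bounds on $u^\star$ in Lemma 5.4. ∎

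**Proof of Theorem 5.3.** Put $\delta=\min\{1,\Delta_h,\varepsilon/2\}$ and take $c_\star\le\min\{1/4,T_0,\rho_0\}$. Since $2T<\tau^\star(\mathcal S)$, some controller $K$ with latency $2T$ performs the task.

Lemma 5.4 provides a $(T,g_0)$-exciting plan $(\bar x,\bar u)$ with $\|\bar u\|\le\Delta_u-\Delta_h+3\delta/4$. Denote the radius in (13) by $2\rho$. Neither $g_0$ nor $\rho$ depends on $T$ or on the task. We claim that
$$\Omega(2\rho,\bar x(t))\subset\mathcal S(t)\qquad(t\ge0). \tag{B.3}$$
For $t\ge T$, this follows from (13). For $t\le T$, the set on the left lies within $CT$ of $x_0$, by (5) and the bound on the velocity. It is then contained in $\mathcal S(t)$ once $Cc_\star\le\rho_0$.

Let $\mathcal U$ be the set of inputs on $[0,1]$ bounded by $\Delta_u-\Delta_h+\delta$. Let $\mathcal A\subset\mathcal U$ be a finite $\eta'$-net for $\|\cdot\|_*$, where $\eta'=c_5g_0^3$ and $c_5$ is small.

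Run the feedback (9) for the plan $\bar x$ on the nominal system from $x_0$. On each window where $u_c\in\mathcal U$, apply a nearest element of $\mathcal A$ in place of $u_c$. On any other window, apply $u_c$. Call the resulting trajectory $x^\star$. By Lemma 5.1,
$$d(\bar x(t),x^\star(t))+\|u_c(t)-\bar u(t)\|\le Cc_5g_0^2<\min\{\rho,\delta/4\}.$$
In particular, $u_c\in\mathcal U$ on every window, so only elements of $\mathcal A$ are applied. By (B.3) and the triangle inequality, $\Omega(\rho,x^\star(t))\subset\mathcal S(t)\subset\mathcal X$. By (5) and Lemma A.1, the Gramians of the two plans differ by at most $Cc_5g_0^2\le g_0/2$. This proves the first statement with $g=g_0/2$.

For the second statement, apply Theorem 5.1 with $d_0=0$ and $\eta\le2\beta$. Choose $\beta$ so that (11) holds and $2C\beta/g<\min\{\rho,\delta\}$. Then $x(t)\in\Omega(\rho,x^\star(t))\subset\mathcal S(t)$, and
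$$\|u\|\le(\Delta_u-\Delta_h+\delta)+\delta+\Delta_h\le\Delta_u+\varepsilon.\qquad∎$$

**Proof of Corollary 5.1.** Assume the first statement. For small $\rho$, the controller keeps the state in $\mathcal X$. After decreasing its latency, Lemma 5.4 shows that one of its trajectories is an exciting plan. That plan lies within $\rho$ of $x_d$, which proves the second statement.

Assume the second statement, and choose an exciting plan within $\rho/2$ of $x_d$. Theorem 5.1 and (5), with $\omega$ large and $\theta\le\omega^{-2}$, give the third.

Finally, the closed loop with a fixed delay $\theta>0$ is a bounded controller with latency $\theta$. So the third statement implies the first. ∎

**Proof of Proposition 5.1.** By compactness, $YY^\top\succeq cT^{2r}\mathbb I$ on a fixed neighborhood of $\mathcal X$. The straight segment from $p$ to $p'$, with $\xi=Y^\dagger(p'-p)$, gives the bound on $d$.

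In the proof of Lemma 5.2, the equation for $\hat x-x$ acquires a forcing of size $O(\Gamma\nu)$ and an initial value of size $O(\nu)$. Thus $\hat\sigma$ acquires a term of size $O(\omega\nu)$, and the lemma holds with $\eta+\omega\nu$ in place of $\eta$.

The path in (9) now ends at the measured state, so $\ell\le2d_k+CT^{-r}\nu$. Apply (B.2) to the trajectory that starts at the measured state, receives the actual input $u_c+e$, and has no additive disturbance. On that window it differs from the actual trajectory by $O(\nu)$ in norm, and hence by $O(T^{-r}\nu)$ in $d$. Therefore
$$d_{k+1}\le d_k/2+C\big(\eta+(\omega+T^{-r})\nu\big),$$
and the estimate within the window changes in the same way. The induction and the exit-time argument are unchanged. ∎

**Proof of Proposition 6.1.** We may assume that the latency satisfies $\theta\le1/2$. Compare the uncertainties $h_1=0$ and $h_2(t)=\min\{1,(t-1+\theta)_+\}$. The two inputs agree on $[0,1]$, so
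$$y_2(t)-y_1(t)=\tfrac12(t-1+\theta)_+^2\qquad(t\le1). \tag{B.4}$$
If $z_1$ and $z_2$ converge to different limits, the phase difference between $\zeta_1$ and $\zeta_2$ is unbounded. Then $|\zeta_1-\zeta_2|=2$ at some time, and no tube is held.

In the first case, $a(t)=e^{-t}$ and (B.4) give $z_2(1)>z_1(1)$. Both functions are constant afterwards, which proves the claim.

In the second case, both trajectories satisfy (15) for $t\ge1/2$. Each $z_j$ therefore converges, and it changes by at most $\tau^6$ after time $1$. The limits must agree, so
$$z_2(1)-z_1(1)\le2\tau^6.$$
If $\theta<4\tau^2$, there is nothing more to prove. Otherwise, on $[1-\theta/2,1-\theta/4]$ we have $y_1\ge\theta/8$ and $y_2-y_1\ge\theta^2/8$. Hence $y_2^3-y_1^3\ge c\theta^4$ there. Since $y_2\ge y_1$ on all of $[0,1]$, it follows that $z_2(1)-z_1(1)\ge c\theta^5$. Thus $\theta\le C\tau^{6/5}$. ∎
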